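# On the Word Frequency Needed for Training Attention Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention is expected to settle on the words that determine the label. Lu, Mao and Nayak showed this for a topic classification task, assuming that the non-topic words hardly move in training because they are much rarer than the topic words. In this paper, we determine how much rarer they must be. For two topics and a fixed linear classifier, let β be the ratio of the classifier's norm to the query's. We show that the frequency ratio which guarantees convergence to the topic words on every training set is Θ(β), uniformly in the sentence length. For large β and long sentences, it is $(1+o(1))\sqrt{\pi/2}\,\beta$. When the classifier is trainable, no frequency ratio is enough: the topic word can lose all its attention in every sentence. Failure at arbitrarily large ratios is also possible when the non-topic words are independent of the label.

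## 1 Introduction

Attention (Bahdanau et al., 2015) lets a network decide which words of a sentence to read. Lu et al. (2021) gave an early account of why training makes this decision well. In their task, each sentence has one topic word, which determines the label, and $m$ non-topic words. They found an identity between a topic word's score and its embedding norm, the "SEN" relationship. From it they deduced that a model with a fixed linear classifier ends up attending to the topic word of every sentence, and they anticipated the same for trainable classifiers.

Their analysis treats the parameters of the non-topic words as constants. This is their Assumption 1, and their reason for it is that each topic word occurs far more often than each non-topic word. We remove the assumption and ask how far this reason goes.

For a fixed classifier, we find a sharp threshold. If the topic words are more frequent by a factor above the threshold, training attends to them on every training set. Below it, there are training sets on which a perfectly predictive topic word permanently loses its attention to much rarer words. The threshold is linear in the classifier's norm, and its constant $\sqrt{\pi/2}$ comes from the SEN relationship.

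For a trainable classifier, the threshold is infinite, so the anticipated extension cannot rest on frequency alone. We also show that the failure needs no correlation between the non-topic words and the label. All proofs are in the Appendix.

## 2 Related Works

The closest work is Lu et al. (2021), whose model we use. Our examples do not contradict their Theorem 2, which is conditional on their Assumption 1.

Later works also found that attention favours frequent or predictive tokens (Tian et al., 2023; Chen et al., 2026). Wu et al. (2025) prove that the label-determining tokens are selected when the embeddings take one gradient step and are then frozen. With fixed values, Tarzanagh et al. (2023) show that attention can converge to tokens that are only locally optimal. These results do not give a frequency condition for arbitrary training sets when every embedding and score is trained throughout.

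For such joint training, Varre et al. (2026) prove that attention over a single sequence concentrates on the token that leads at initialization. The second half of our Lemma 3 is an order-preservation argument of the same kind as theirs. Vashisht and Ramaswamy (2026) show, in a symmetric population model, that faster query-key learning sharpens attention on the relevant tokens. In our setting $\beta^2$ acts as the learning rate of the values relative to the scores, and it decides which token wins.

Our examples exploit the known tendency of the logistic loss to concentrate on hard samples (Soudry et al., 2018) and to starve features of gradient (Pezeshki et al., 2021). We also use the balancing identity of Du et al. (2018) and the convergence argument for waveform relaxation (Lelarasmee et al., 1982).

## 3 Problem Setup

**Learning Task** There are two topics, $y=\pm1$. A training set $\Psi$ is a finite multiset of sentences. Each sentence $\chi$ has one topic word, which determines its label $y_\chi$, and $m\ge2$ distinct non-topic words. Let $n_w$ be the number of sentences containing $w$, and let $K$ be the least $n_t$ over the topic words $t$ that occur. The *frequency ratio* is

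$$\rho(\Psi)=K\big/\max_{w\text{ non-topic}}n_w .$$

**Attention Model** Each word has an embedding $\nu_w$ and a key $\kappa_w$. A fixed query $q\ne0$ gives it the score $s_w=q^T\kappa_w$. The context vector is

$$\bar\nu(\chi)=\sum_{w\in\chi}\frac{e^{s_w}}{Z_\chi}\nu_w,\qquad Z_\chi=\sum_{w\in\chi}e^{s_w}.$$

The prediction is $\mathrm{softmax}(U^T\bar\nu(\chi))$, where $U$ has distinct columns $U_+$ and $U_-$. With $\Delta=U_+-U_-$, we call

$$\beta=\|\Delta\|_2/\|q\|_2$$

the *gain* of the classifier. All embeddings and keys start at zero, the limit of the small initialization of Lu et al. All of them are trained by gradient flow on the mean cross-entropy loss. The matrix $U$ is fixed unless stated otherwise.

**Problem Statement** Training *succeeds* if the loss tends to zero and the attention weight of the topic word tends to one in every sentence. We wish to determine

$$\rho^*(\beta,m)=\sup\{\rho(\Psi):\text{training does not succeed on }\Psi\}.$$

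## 4 Theoretical Analysis

Define the scalar embedding of a word, and the margin and weights of a sentence, by

$$v_w=\|q\|_2\frac{\nu_w^T\Delta}{\|\Delta\|_2},\qquad z_\chi=y_\chi\sum_{w\in\chi}\frac{e^{s_w}}{Z_\chi}v_w,\qquad h_\chi=\frac1{1+e^{\beta z_\chi}},\qquad \mu_\chi=\frac{m\,h_\chi}{Z_\chi}.$$

**Lemma 1.** *After a change of time that maps $[0,\infty)$ onto itself,*

$$\dot v_w=\frac{e^{s_w}}K\sum_{\chi\ni w}\mu_\chi y_\chi,\qquad \dot s_w=\frac{e^{s_w}}K\sum_{\chi\ni w}\mu_\chi\,(y_\chi v_w-z_\chi).\tag{1}$$

*If $U$ is trained too, Eq (1) holds with*

$$\beta^2=\beta(0)^2+2\|q\|_2^{-4}\sum_wv_w^2.\tag{2}$$

By Eq (1), a word's speed depends on the total weight of its sentences. Counting them is a good substitute only while their weights are comparable. The next theorem shows how badly this can fail.

**Theorem 1.** *There are constants $\gamma_m\ge1/8$, with $\gamma_m\to\sqrt{\pi/2}$ as $m\to\infty$, such that the following holds. For all $\beta>0$, $m\ge2$ and $0<\rho<\gamma_m\beta$, some training set with $\rho(\Psi)>\rho$ has a topic word whose attention weight tends to zero in every sentence containing it.*

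This lower bound is matched by a guarantee that freezes no word.

**Theorem 2.** *There is an absolute constant $C$ such that, if $\beta\ge1$ and $\rho(\Psi)\ge C\beta$, training succeeds and every non-topic word has $|v_w|\le C/\rho(\Psi)$ at all times. Moreover, for each $\epsilon>0$, if $\beta$ and $m/\beta$ are sufficiently large, then $\rho(\Psi)\ge(1+\epsilon)\sqrt{\pi/2}\,\beta$ implies success.*

**Corollary 1.** *For all $\beta\ge1$ and $m\ge2$, we have $\beta/8\le\rho^*(\beta,m)\le C\beta$. As $\beta\to\infty$ and $m/\beta\to\infty$,*

$$\rho^*(\beta,m)=(1+o(1))\sqrt{\pi/2}\;\beta .$$

The constant has a short heuristic explanation. In long sentences, the SEN relationship for a topic word with embedding $x$ and score $s$ reads $s\approx x^2/2$. The word therefore takes off once it has collected a total weight of $\int_0^\infty e^{-x^2/2}dx=\sqrt{\pi/2}$. When non-topic embeddings have size $v$, the easiest and hardest sentences have margins near $v$ and $-v$, and their weights have ratio $e^{-\beta v}$. If the topic word is trained on the former and the non-topic words on the latter, it collects only $\rho\int_0^\infty e^{-\beta v}dv=\rho/\beta$.

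By Eq (2), a trainable classifier takes its gain from the whole dictionary. Many tiny embeddings can then make the gain as large as we like.

**Theorem 3.** *Let $U$ be trainable. For every $q$, every initial $U$ and every $\rho$, there are an $m$ and a training set with $\rho(\Psi)>\rho$ on which the attention weight of the topic word tends to zero in every sentence. The loss tends to zero and the topic word embeddings stay bounded. If the topic word of any training sentence is replaced by one of the other topic, the new sentence is eventually misclassified.*

In these examples, the words that capture the attention occur with only one label. This is not essential.

**Theorem 4.** *Let $\rho\ge1$ be an integer, and let $U$ be fixed with $\beta\ge40\rho\log(1280\rho)$. For all large $m$, there is a training set with $\rho(\Psi)>\rho$ such that:*

1. *both topics have the same number of sentences;*
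2. *in a uniformly chosen training sentence, the set of non-topic words is independent of the topic word;*
3. *the attention weight of the topic word tends to zero in every sentence of topic $+1$.*

In summary, frequency protects the topic words once the ratio is of the order of the gain. It gives no uniform guarantee when the gain is learned.

## 5 Study of the Examples

We describe training sets by word classes and sentence types. Class $w$ has $N_w$ words. Type $i$ has a label $y_i$, a rational weight $P_i$, and $n_{iw}$ slots for class $w$. For example, $\{t,w^m\}$ has one slot for $t$ and $m$ slots for $w$. The training set contains all fillings of a type by distinct words equally often, and the number of sentences of type $i$ is proportional to $P_i$.

Permuting a class preserves the training set, so its words share one embedding and one score. Up to a constant factor in time, Eq (1) becomes

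$$(\dot v_w,\dot s_w)=e^{s_w}\sum_if_{iw}\,\mu_i\,\big(y_i,\;y_iv_w-z_i\big),\qquad f_{iw}=\frac{P_in_{iw}}{N_w}.\tag{3}$$

We call $f_{iw}$ the *rate* of $w$ in $i$. The number of occurrences of a word is proportional to the sum of its rates.

To *mirror* a design, we give each class $w$ a partner $\bar w$, with $\bar{\bar w}=w$. We then add a copy of each type with the opposite label and with every class replaced by its partner. By symmetry, $v_{\bar w}=-v_w$ and $s_{\bar w}=s_w$.

### 5.1 The Ladder Design

The example for Theorem 1 has topic classes $t_j$ and non-topic classes $w_j$. It is the mirrored design with positive types

$$E_j=\{t_j,\,w_j^m\}\quad(0\le j\le J),\qquad H_j=\{t_{j-1},\,w_j,\,\bar w_{j-1}^{\,m-1}\}\quad(1\le j\le J).$$

Given positive rationals $f,g,\epsilon$, we set

$$N_{t_j}=P_{E_j}=N\epsilon^j,\qquad N_{w_j}=N\epsilon^jm/g,\qquad P_{H_j}=fN_{w_j},$$

where $N$ makes every class size an integer at least $m$. Then $t_j$ has rate $1$ in $E_j$, and $w_j$ has rate $g$ in $E_j$ and rate $f$ in $H_j$. The rates of $t_{j-1}$ and $\bar w_{j-1}$ in $H_j$ are $O(\epsilon)$. Hence the frequency ratio is at least $1/(f+g+O(\epsilon))$.

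**Each level trains the next without being disturbed by it.** Level $j-1$ supplies the hard sentences $H_j$ on which $w_j$ grows. This makes $E_j$ easy and starves $t_j$, which in turn keeps $H_{j+1}$ hard.

### 5.2 The Two-Type Design

For Theorems 3 and 4, let $\rho\ge1$ be an integer, $f=1/(4\rho)$, $k=80/f$, $m>k$ and $N\ge80$. There is one topic class $t$, and there are three non-topic classes $b,u,o$. The two positive types and their rates are as follows.

| Type | Weight | $t$ | $b$ | $u$ | $o$ |
|---|---|---|---|---|---|
| $E=\{t,b,u^{m-1}\}$ | $N$ | $1$ | $f$ | $f$ | $0$ |
| $H=\{t,b^k,o^{m-k}\}$ | $N/k$ | $1/k$ | $f$ | $0$ | $f/k^2$ |
| Class size | | $N$ | $N/f$ | $N(m-1)/f$ | $N(m-k)k/f$ |

**Rare words can cancel most occurrences of a topic word.** The words $u$ barely move, but at high gain they make $E$ easy. Training then runs mostly on $H$, where the rate of $b$ is 80 times that of $t$.

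## 6 Conclusion

We determined the frequency advantage that topic words need for attention to converge to them on every training set. It is linear in the gain of a fixed classifier, with sharp constant $\sqrt{\pi/2}$ for large gain and long sentences. It is unbounded for a trainable classifier.

The results concern two topics, a fixed query and gradient flow from zero. The examples are constructed, and are not typical samples with uniformly drawn non-topic words. The ladder is very large, and we prove failure on only a small part of it. Theorem 4 gives failure on half of the sentences at ratios of order $\beta/\log\beta$. Whether that logarithm can be removed remains open.

## A Proofs of the Results in Section 4

### A.1 Proof of Lemma 1

The loss $L=|\Psi|^{-1}\sum_\chi\log(1+e^{-y_\chi\Delta^T\bar\nu(\chi)})$ is smooth and nonnegative, so the flow exists for all time. The gradient in $\nu_w$ is parallel to $\Delta$, and the gradient in $\Delta$ is a combination of the $\nu_w$. All these vectors therefore stay on the line spanned by $\Delta(0)$.

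If $U$ is trained, then $\dot\Delta=-2\nabla_\Delta L$, and $\Delta^T\nabla_\Delta L=\sum_w\nu_w^T\nabla_{\nu_w}L$. So $\|\Delta\|_2^2-2\sum_w\|\nu_w\|_2^2$ is constant, which is Eq (2).

The chain rule gives Eq (1) with $\|q\|_2^2\beta/(m|\Psi|)$ in place of $1/K$. Since $\beta\ge\beta(0)>0$, a change of time absorbs the difference. ∎

### A.2 Proof of Theorem 1

For $X>0$, put

$$\alpha=\frac{e^{3X^2/2}}{m+e^{3X^2/2}},\qquad \gamma_m(X)=(1-\alpha)\Big(1-\frac1m\Big)e^{-\alpha^2X^2}\int_0^Xe^{-x^2/2}dx,$$

and let $\gamma_m=\sup_X\gamma_m(X)$. Then $\gamma_m\to\sqrt{\pi/2}$, and $\gamma_m(1/2)>0.57\cdot0.5\cdot0.95\cdot0.47>1/8$.

Fix $X$ and positive rationals $f,g$ with

$$1/f<\gamma_m(X)\beta,\qquad g\le\min(f,1),\qquad f+g<1/\rho .$$

For small $\epsilon$, the ladder then has frequency ratio above $\rho$.

Let $\xi_j=(v_{t_j},s_{t_j},v_{w_j},s_{w_j})$. The rates are continuous at $\epsilon=0$. There, Eq (3) takes the form $\dot\xi_j=F(\xi_j,\xi_{j-1})$ for $j\ge1$, with a smooth $F$ that does not depend on $j$. Also $e^{s_w}\mu_i\le m$ whenever $w$ occurs in $i$. So in all the systems below, embeddings grow at most linearly and scores at most quadratically, with constants independent of $J$.

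**Step 1: the limiting equation.** Let $\xi=(x,s,v,r)$ solve $\dot\xi=F(\xi,\xi)$ with $\xi(0)=0$. Both types have $Z=e^s+me^r$. With $a=e^s/Z$,

$$z_E=ax+(1-a)v,\qquad z_H=ax-(1-a)(1-2/m)v,$$

$$\dot x=e^s\mu_E,\qquad \dot v=e^r(f\mu_H+g\mu_E).$$

Thus $x$ and $v$ increase, and $|z_H|\le z_E$. Since $h=e^{-\beta z/2}/(2\cosh(\beta z/2))$,

$$\mu_E/\mu_H\le e^{-\beta(z_E-z_H)/2}=e^{-\beta(1-a)(1-1/m)v}.\tag{4}$$

We have $ds/dx=x-z_E\le x$, so $s\le x^2/2$. Next, $dr/dv$ is the average of $v-z_H\ge v-ax$ and $v-z_E\ge-ax$, with weights $f\mu_H\ge g\mu_E$. Hence $dr/dv\ge v/2-ax$.

While $x\le X$, this gives $r\ge v^2/4-Xv\ge-X^2$, and so $a\le\alpha$. Using the same inequality again,

$$r\ge v^2/4-\alpha Xv\ge-\alpha^2X^2.\tag{5}$$

By Eqs (4) and (5),

$$e^{-x^2/2}\,\dot x\le\mu_E\le f^{-1}e^{\alpha^2X^2}e^{-\beta(1-\alpha)(1-1/m)v}\,\dot v .$$

By the choice of $f$, the time integral of the right side is less than $\int_0^Xe^{-x^2/2}dx$. So $x<X$ and $s\le X^2/2$ forever. Meanwhile $\dot v\ge f(1-\alpha)/(1+e^{\beta X})$. Thus $v\to\infty$, and $r\to\infty$ by Eq (5).

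**Step 2: the ladder follows this equation.** Put $C_1=2fme^\beta/\beta$. By Step 1, at some time $T$,

$$R:=e^{s-r}<g/2,\qquad D:=v-x>8(C_1+1)/g.\tag{6}$$

At $\epsilon=0$, the trajectories $\xi$ and $\xi_j$ stay on $[0,T]$ in a compact set independent of $j$. Let $\ell$ be a Lipschitz constant of $F$ there, and let $d_j(\tau)=\sup_{[0,\tau]}|\xi_j-\xi|$. Grönwall's inequality gives $d_j(\tau)\le\ell e^{\ell T}\int_0^\tau d_{j-1}$. Therefore

$$d_J(T)\le d_0(T)\,(\ell Te^{\ell T})^J/J!\longrightarrow0 .$$

Fix $J$ so that $\xi_J(T)$ satisfies Eq (6). By continuous dependence on parameters, it still does for a small rational $\epsilon>0$. This fixes the training set.

**Step 3: the top level never recovers.** Now write $\xi_J=(x,s,v,r)$, $E=E_J$ and $H=H_J$, and let $a=R/(R+m)$ be the topic word's attention weight in $E$. The class $t_J$ occurs only in $E$, and $w_J$ only in $E$ and $H$. With $Q=fe^r\mu_H$, we have exactly

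$$\dot x=R(1-a)h_E,\qquad \dot s=-R(1-a)^2Dh_E,$$

$$\dot v=g(1-a)h_E+Q,\qquad \dot r=ga(1-a)Dh_E+Q(v-z_H).$$

Suppose Eq (6) holds with weak inequalities. Then $a\le1/2$, $\dot D\ge\dot v/2$ and $h_E\ge e^{-\beta v}/2$. Whatever the value of $z_H$, the bound $0\le Q\le fme^{-\beta z_H}$ gives

$$Q\,(z_H-v+1)\le fm\,e^{-\beta(v-1)}/\beta\le C_1h_E .$$

Hence $\dot r\ge Q-C_1h_E$, and

$$(\log R)^{\cdot}\le-Q-(RD/4-C_1)h_E\le-\dot v\qquad\text{whenever }RD\ge4(C_1+1).\tag{7}$$

This applies at $R=g/2$, and $D$ increases, so Eq (6) holds forever. Then $\dot v\ge ge^{-\beta v}/4$, so $v\to\infty$ and $D\to\infty$.

For any $R_0>0$, Eq (7) eventually applies whenever $R\ge R_0$. So $R$ falls below $R_0$ and stays there. Thus $R\to0$ and $a\to0$. ∎

### A.3 Proof of Theorem 2

Write $\rho=\rho(\Psi)$. For a topic word $t$ with label $y$, let $x_t=yv_t$. By Eq (1), $x_t$ strictly increases from zero.

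**Lemma 2.** *There are absolute constants $c_0\in(0,1)$ and $C_0$ with the following property. Let $A,S,T_0\ge0$ and $\beta\ge A+1$, and put $\omega=e^{2A}(e^{-S/4}+m^{-1/2})$. Suppose that:*

- *on $[0,T_0]$, every non-topic word has $|v_w|\le A/\beta$ and $|s_w|\le c_0/(4\beta)$;*
- *every topic word's score has reached $S$ by time $T_0$;*
- *$\rho\ge C_0(1+\beta\omega)$.*

*Then training succeeds, and each non-topic embedding changes by $O(\omega/\rho)$ after $T_0$.*

*Proof.* Here $C$ denotes absolute constants. Let $V=(A+1)/\beta\le1$, $\delta=c_0/\beta$ and $p_*=1+\min_tx_t$. Consider the conditions

$$|v_w|\le V,\qquad s_w\le\delta,\qquad e^{-s_w}\le1+\delta\sqrt{p_*}\qquad\text{for all non-topic }w.\tag{8}$$

They hold on $[0,T_0]$. We assume that they hold on $[0,T]$ for some $T\ge T_0$, and show that they are strict at $T$. By continuity, they then hold forever.

**Step 1: an SEN inequality.** Fix a topic word, drop its index, and put $p=1+x$. For a sentence containing it, let $B=Z_\chi-e^s$ and $a=e^s/Z_\chi$. By Eq (8),

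$$\frac m{2\sqrt p}\le\frac m{1+\delta\sqrt p}\le B\le me^\delta\le3m,\qquad z_\chi=ax+(1-a)\bar v\ \text{ with }|\bar v|\le V .$$

The derivative $ds/dx$ is a weighted average of $(1-a)(x-\bar v)$ over these sentences. For $x\le1$ it is at least $-1$. For $x\ge1$ it is at least $(x-1)/(2\sqrt p\,(1+e^s/m))$. So $s$ never falls more than $1$ below an earlier value. Integrating gives

$$G:=2+s+e^s/m\ge c_1p^{3/2}\tag{9}$$

for an absolute $c_1\in(0,1]$. We take $c_0=c_1/4$.

**Step 2: the sentences of one topic word have comparable weights.** Across these sentences, $\log B$ varies by at most $2\delta\sqrt p$. The derivatives of $a$ and $\log Z_\chi$ with respect to $\log B$ are at most $\phi=\min(1,3me^{-s})$ in absolute value. Also, $\log h$ is $\beta$-Lipschitz in $z$. For two such sentences,

$$\Big|\log\frac{\mu_\chi}{\mu_{\chi'}}\Big|\le2\beta V+2\delta\sqrt p\,\phi\,(\beta x+1)\le2A+2+\frac{\phi G}2 .$$

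Since $se^{-s}$ decreases for $s\ge1$, we have $\phi G\le5+\min(s,\log3m)$. The word lies in at least $K$ sentences, so $\dot x\ge e^s\min_{\chi'}\mu_{\chi'}$. Therefore

$$\mu_\chi\le Ce^{2A}\min(e^{s/2},\sqrt m)\,e^{-s}\dot x\le Ce^{2A}\big((2+s)e^{-s/2}+m^{-1/2}\big)\frac{\dot x}G .$$

After $T_0$ we have $s\ge S-1$. By Eq (9),

$$\mu_\chi\le C\omega\,p^{-3/2}\dot p\qquad\text{on }[T_0,T].\tag{10}$$

**Step 3: the conditions are strict.** A non-topic word lies in at most $K/\rho$ sentences. It has $e^{s_w}\le3$ and $y_\chi v_w-z_\chi\le2$. By Eq (10), on $[T_0,T]$ its embedding changes by at most $C\omega/\rho$, and its score rises by at most $C\omega/\rho$. For large $C_0$ this is below $\delta/4$, which settles the first two conditions.

For the third, let $P=p_*(T)$. Throughout $[0,T]$, a topic word attaining this minimum has $s\ge-1$, and its sentences have margins at most $P$. So it has $\dot x\ge e^{-\beta P}/C$, which gives

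$$T\le CPe^{\beta P}.\tag{11}$$

By Eq (1), $(e^{-s_w})^{\cdot}\le K^{-1}\sum_{\chi\ni w}\mu_\chi(z_\chi+1)$. We integrate each term over $[T_0,T]$ in two parts.

- Where $z_\chi\le3P$, we have $z_\chi+1\le2\min(p,3P)$, with $p$ that of the topic word of $\chi$. By Eq (10), these times contribute at most $C\omega\int_1^\infty\min(p,3P)\,p^{-3/2}dp\le C\omega\sqrt P$.
- Where $z_\chi>3P$, the bound $Z_\chi\ge m/(2\sqrt P)$ gives $\mu_\chi(z_\chi+1)\le CP^{3/2}e^{-3\beta P}$. By Eq (11), these times contribute at most $CP^{5/2}e^{-2\beta P}\le C/\beta$.

For large $C_0$, it follows that

$$e^{-s_w(T)}\le1+\frac\delta2+\frac{C(\omega+1/\beta)\sqrt P}\rho<1+\delta\sqrt P .$$

So Eq (8) holds forever. By Eq (11), every $x_t\to\infty$, and by Eq (9), every $s_t\to\infty$. Since $B\le3m$, the topic words' attention weights tend to one and all margins tend to infinity. ∎

Lemma 2 with $A=S=T_0=0$ gives the first claim of Theorem 2.

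For the second claim, choose $\lambda$ with $\sqrt{\pi/2}<1/\lambda<(1+\epsilon)\sqrt{\pi/2}$. Let $\psi$ solve $\dot\psi=\lambda/(1+e^{-\psi})$ with $\psi(0)=0$. Then

$$\int_0^\infty\frac{d\tau}{1+e^{\psi}}=\frac1\lambda\int_0^\infty e^{-\psi}d\psi=\frac1\lambda .$$

So we can fix $T_0$ with

$$\int_0^{T_0}\frac{d\tau}{1+e^{\psi}}>\sqrt{\pi/2}.\tag{12}$$

Put $A=\psi(T_0)$, and fix $S\ge0$ with $C_0e^{2A-S/4}\le1/2$. These constants depend only on $\epsilon$. We check the hypotheses of Lemma 2 as $\beta\to\infty$ and $m/\beta\to\infty$. All error terms below are uniform over $\Psi$ and $[0,T_0]$. First, $C_0(1+\beta\omega)\le\beta\le\rho$ eventually.

Let $W$ be the largest $|v_w|$ over non-topic words. While all non-topic scores lie in $[-1,1]$, we have $|\dot v_w|\le e^2/\rho$, so $W=O(1/\beta)$. Every margin is at least $-W$, so $h_\chi|z_\chi|\le W+1/\beta$ and $|\dot s_w|=O(\beta^{-2})$. Hence $s_w=O(\beta^{-2})$ on all of $[0,T_0]$. It follows that, almost everywhere,

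$$\beta\dot W\le(1+o(1))\frac{\beta/\rho}{1+e^{-\beta W}}\le\frac\lambda{1+e^{-\beta W}} .$$

By comparison, $\beta W\le\psi\le A$.

Finally, suppose that a topic word has $s<S$ throughout $[0,T_0]$. Its attention weights are $O(1/m)$, so $ds/dx\ge(1-o(1))x-o(1)$. Thus $x=O(1)$ and $s\ge x^2/2-o(1)$. Its sentences have $Z_\chi=(1+o(1))m$ and $\beta z_\chi\le\psi+O(\beta/m)$. Therefore

$$e^{-x^2/2}\,\dot x\ge\frac{1-o(1)}{1+e^{\psi}} .$$

The left side integrates to at most $\sqrt{\pi/2}$, contradicting Eq (12). So Lemma 2 applies. This proves Theorem 2, and Corollary 1 follows from Theorems 1 and 2. ∎

### A.4 Proof of Theorem 3

We use the design of Section 5.2. Put $\beta_1=(10/f)\log(4k)=40\rho\log(1280\rho)$.

**Lemma 3.** *Let $m$ be sufficiently large in terms of $\rho$. Run Eq (3) for the two-type design with a continuous positive gain that is bounded if the embeddings are. Suppose that $\beta\ge\beta_1$ whenever $v_u\ge f/8$. Then $v_b\to\infty$, and eventually $\dot v_b\ge fe^{-\beta v_b}/4$. For each $w\in\{t,u,o\}$, $v_w$ stays bounded and $e^{s_w-s_b}=O(v_b^{-2})$.*

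*Proof.* All embeddings increase and both margins are nonnegative. So every class has $s_w\le v_w^2/2$.

**Step 1: $b$ takes the lead.** Let $\Lambda_i$ be the integral of $\mu_i$ from time zero, and let $\Lambda=\Lambda_E+\Lambda_H/k$. Fix $Y\ge3$ with $fe^{Y^2/2-Y}>4$. Consider the flow until $v_b=Y$ or $\Lambda=1/2$.

We have $\int_0^{v_w}e^{-v^2/2}dv\le f_{Ew}\Lambda_E+f_{Hw}\Lambda_H$, and $e^{-v^2/2}>1/2$ on $[0,1]$. Hence

$$v_t\le1,\qquad v_u\le f,\qquad v_o\le f/k .$$

The margins are at most $Y$, so $s_u,s_o\ge-Y$. The words $t$ and $b$ therefore receive total attention $O(1/m)$, with a constant depending only on $\rho$. Thus

$$z_E=v_u+O(1/m),\qquad z_H=v_o+O(1/m).$$

For large $m$, both margins are at most $1$. This gives $|s_u|,|s_o|\le1/4$, $Z_H\le2Z_E$ and $s_b\ge v_b^2/2-v_b$. In particular,

$$f\Lambda_H\le\int_0^\infty e^{v-v^2/2}dv<5,\qquad\text{so}\qquad\Lambda_H/k\le1/16 .$$

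Once $\Lambda_E\ge1/4$, we have $v_u\ge f/8$, and so $z_E-z_H\ge f/10$ for large $m$. From then on,

$$\mu_E/\mu_H\le4e^{-\beta_1f/10}=1/k .$$

Hence $\Lambda_E\le1/4+1/16$ and $\Lambda\le3/8$. If $v_b$ never reached $Y$, then $\mu_E$ would be bounded below by a positive constant, contradicting this bound. So $v_b$ reaches $Y$. At that time,

$$v_b>2v_w,\qquad fe^{s_b}>2e^{s_w}\qquad\text{for }w\in\{t,u,o\}.\tag{13}$$

**Step 2: $b$ keeps the lead.** Under Eq (13), both margins are at most $v_b$. The rate of $b$ is $f$ in both types, and all other rates are at most $1$. So $\dot v_w\le\dot v_b/2$, $\dot s_w\le\dot s_b/2$ and $\dot s_b\ge0$. Thus Eq (13) persists.

Both normalizers lie in $[e^{s_b},(m+1)e^{s_b}]$, so $\dot v_b\ge fe^{-\beta v_b}/4$. If $v_b$ were bounded, the gain would be too, and this inequality would give a contradiction. So $v_b\to\infty$.

The derivative $ds_b/dv_b$ is the average of $v_b-z_i$ with weights $\mu_i$. The type with the smaller margin carries at least a $1/(m+2)$ share of the weight. Any type containing $w$ has $v_b-z_i\ge e^{s_w-s_b}v_b/(2(m+1))$. Therefore

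$$\frac{d(s_b-s_w)}{dv_b}\ge\frac12\frac{ds_b}{dv_b}\ge\frac{e^{s_w-s_b}\,v_b}{4(m+2)^2}.$$

Integration gives $e^{s_w-s_b}=O(v_b^{-2})$. Finally, $dv_w/dv_b\le e^{s_w-s_b}/f$ is integrable, so $v_w$ is bounded. ∎

To prove Theorem 3, round $\rho$ up to a positive integer and mirror the design with $N=80$. Its frequency ratio is $(1+1/k)/(2f)>\rho$. The two halves interact only through the gain. Class $u$ has $N(m-1)/f$ words, so by Eq (2), $v_u\ge f/8$ implies

$$\beta^2\ge\|q\|_2^{-4}N(m-1)f/32 .$$

This exceeds $\beta_1^2$ for large $m$, so Lemma 3 applies.

In each positive sentence, the total attention on the words of class $b$ tends to one, and $v_b\to\infty$. The negative sentences behave symmetrically, so the loss tends to zero. Since $s_{\bar t}=s_t$ and $v_{\bar t}=-v_t$ is bounded, exchanging the topic word eventually leaves the predicted label unchanged. ∎

### A.5 Proof of Theorem 4

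Take the two-type design, with $m$ as in Lemma 3. For each of its sentences, add a negative sentence with the same non-topic words and the topic word $t'$. Here $t'$ is a single new word, used in all negative sentences. Claims 1 and 2 hold by construction, and the frequency ratio is $(1+1/k)/(4f)>\rho$.

In the new types $E'$ and $H'$, the word $t'$ has rates $N$ and $N/k$. No other rate depends on $N$. Write

$$v=v_b,\qquad X=-v_{t'},\qquad \eta=e^{-\beta v},\qquad \eta'=e^{-\beta X}.$$

The positive constants $c$ and $C$, and those implied by $\asymp$, depend only on $\beta,\rho,m$.

**Step 1: an invariant region.** Let $0<\epsilon\le1$, and let $v_0$ and $N$ be large. Consider the following conditions, for $w\in\{t,u,o\}$:

- (i) $v\ge v_0$ and $|v_w|\le v/2$;
- (ii) $ve^{s_w-s_b}\le\epsilon$;
- (iii) $Xe^{s_b-s_{t'}}\le1$;
- (iv) $\lambda\le N\eta'/\eta\le\sqrt N$.

By (iv), $X\ge v$ and $\eta'\le\eta/\sqrt N$. The positive types have

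$$Z\asymp e^{s_b},\qquad 0\le v-z\le C\epsilon,\qquad h\asymp\eta .$$

The negative types have

$$Z\asymp e^{s_{t'}},\qquad cXe^{s_b-s_{t'}}\le X-z\le C,\qquad h\asymp\eta' .$$

Substituting into Eq (3) gives

$$\dot v\asymp\eta,\qquad |\dot v_w|\le C\epsilon\eta,\qquad \dot X\asymp N\eta',$$

$$-C\eta'\le\dot s_b\le C\epsilon\eta,\qquad \dot s_w\le-c\,ve^{s_w-s_b}\eta,\qquad \dot s_{t'}\ge cN\eta'Xe^{s_b-s_{t'}} .$$

For the bound on $\dot s_w$, note that $v_w-z\le-v/4$ in positive types and $-v_w-z\le0$ in negative types.

For small $\epsilon$ we have $|\dot v_w|<\dot v/2$, so (i) is preserved. At the other boundaries, the logarithmic derivative of the constrained quantity is bounded as follows.

| Boundary | Logarithmic derivative |
|---|---|
| (ii) | $\le\eta\,(C/v_0+C/\sqrt N-c\epsilon)$ |
| (iii) | $\le N\eta'(C/v_0+C\epsilon/\lambda-c)$ |
| (iv), lower | $\ge\beta\eta\,(c-C\lambda)$ |
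| (iv), upper | $\le\beta\eta\,(C-c\sqrt N)$ |

Choose any sufficiently small $\lambda>0$, then $\epsilon$ small, and then $v_0$ large. For all large $N$, the flow points strictly inward, so the region is invariant. Inside it, $\dot v\asymp e^{-\beta v}$, so $v\to\infty$. By (ii), the attention weight of $t$ is at most $\epsilon/v$, which tends to zero.

**Step 2: the flow enters the region.** Call the flow of the positive half alone the *reference flow*. It does not depend on $N$. By Lemma 3, at all large times $T$ it satisfies (i) and (ii) strictly, and it has $e^{\beta v(T)}\ge c_2T$, where $c_2=\beta f/8$. We require $\lambda<c_2/(2\beta m)$ in Step 1, and then fix such a $T$.

Consider the full flow on $[0,T]$ for as long as its coordinates, other than those of $t'$, stay within $1$ of the reference flow. They are then bounded by some $M$ independent of $N$. Constants with subscript $T$ are also independent of $N$.

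As in Step 1 of Lemma 2, we have $s_{t'}\ge-M^2$, and

$$\big(1+e^{s_{t'}+M}/m\big)\frac{ds_{t'}}{dX}\ge X-M\qquad\text{for }X\ge M .$$

Hence

$$e^{s_{t'}}\ge c_T(1+X)^2.\tag{14}$$

Also $\dot X=Ne^{s_{t'}}(\mu_{E'}+\mu_{H'}/k)\le2Nm$. The negative types therefore change the velocity of every other coordinate by at most

$$C_T(1+X)(\mu_{E'}+\mu_{H'})\le\frac{C_T\,\dot X}{N(1+X)} .$$

The integral of this bound is at most $C_T\log(1+2NmT)/N$, which tends to zero. By Grönwall's inequality, these coordinates converge to the reference flow uniformly on all of $[0,T]$ as $N\to\infty$. So (i) and (ii) hold at $T$ for large $N$.

By Eq (14), as $X\to\infty$ the attention weight of $t'$ tends to one and $X-z\to0$ in both negative types, uniformly in $N$. Thus $(e^{\beta X})^{\cdot}/N$ is bounded below by a positive constant, and it tends to $\beta m(1+1/k)$ as $X\to\infty$. It follows that

$$e^{\beta X(T)}/N\longrightarrow\beta m(1+1/k)\,T\qquad\text{as }N\to\infty .$$

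In particular $X(T)\to\infty$, so Eq (14) gives (iii). At time $T$, the ratio $N\eta'/\eta$ tends to a finite limit that is at least $c_2/(2\beta m)>\lambda$, which gives (iv). For large $N$ the flow therefore enters the invariant region, and claim 3 follows. ∎
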